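# Optimal Error Bounds for Differential Phase-contrast Interior Tomography

Claude

*Autonomous unpublished manuscript*

**Abstract:** A refractive index that is piecewise polynomial in a region of interest (ROI) is determined there by exact differential projections through the ROI. We find the accuracy with which it can be recovered from noisy projections. For a bounded object of radius $A$, a concentric ROI of radius $a$, pieces of degree at most $n$ and noise level $\varepsilon$, the best possible worst-case $L^1$ error is, up to constant factors,
$$\varepsilon^{\gamma}\,(\log 1/\varepsilon)^{\lfloor n/2\rfloor+1/2},\qquad \gamma=\frac2\pi\arcsin\frac aA .$$
The edges need not be known. For piecewise constant images, isotropic and anisotropic total variation (TV) minimization attain this rate, even with corners, junctions and edges that leave the ROI. A convex high-order TV attains it for every degree. An explicit phantom shows that no method can improve either the exponent or the power of the logarithm.

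## 1. Introduction

A grating interferometer measures the derivative, along the detector, of the projections of a refractive index distribution. When the specimen is wider than the gratings, only the rays through an ROI are recorded. Such data do not determine a general image [1], so quantitative reconstruction depends on prior knowledge.

For attenuation data, a piecewise constant or piecewise polynomial ROI is recovered exactly by TV or high-order TV minimization [2–4]. Cong and Wang [5] treated differential data. They proved uniqueness among piecewise polynomial images. They also showed that a piecewise constant image has no more discrete TV than a competitor with the same data, once the mesh is fine enough for that competitor. Later work covered higher derivatives of the projections [6], generalized splines along chords [7], and images that satisfy a constant coefficient differential equation on an open set [8]. These theorems concern exact data.

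The closest result for noisy data is that of Katsevich, Katsevich and Wang [9]. They proved a stability estimate for an attenuation image that is a single polynomial of known degree in the ROI, leaving the jumps to lambda tomography. Stability estimates are also known for the truncated Hilbert transform when the field of view extends beyond the object [10, 11]. To our knowledge, neither the optimal rate for the interior problem with a piecewise polynomial prior nor a rate for the TV minimizer has been established.

In this paper we obtain both. Theorem 1 is a quantitative form of the uniqueness theorem of [5], uniform over the unknown edges. Theorem 2 and its corollaries show that TV minimization has the same error bound, also on a pixel mesh chosen independently of the competitor. Theorem 3 gives the matching lower bound.

Several ingredients are borrowed. Analyticity of the invisible component is the basis of [4, 5], and variation along chords was used in [7]. Lemma 3 adapts the $L^1$ non-concentration principle for band-limited functions [12] to obtain a null space property in the sense of compressed sensing [13]. Exponentials of harmonic measure are Carleman's classical device for analytic continuation [14], and the Chebyshev integrals below are those of Cormack [15].

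## 2. Stability Theory for Differential Phase-contrast Interior Tomography

Let $\Omega_r$ be the open disk of radius $r$ about the origin. We scale lengths so that the ROI is $\Omega=\Omega_1$ and $A>1$. We also scale the a priori bound on the refractive index to one. Thus an *image* is a real measurable function $h$ with $|h|\le1$ that vanishes outside $\Omega_A$. Its data are
$$\mathcal Dh=\partial_sRh\big|_{(-1,1)\times S^1},\qquad Rh(s,\theta)=\int h(s\theta+t\theta^\perp)\,dt .$$
By the Fourier slice theorem, $R$ is bounded from $L^2(\Omega_A)$ to $L^2(S^1;H^{1/2}(\mathbb R))$ [1]. Differential projections therefore lie in $\mathcal H=L^2(S^1;H^{-1/2}(\mathbb R))$. We measure truncated data by the norm $\|\cdot\|_*$, the infimum of the $\mathcal H$ norms of their extensions. This norm is at most the $L^2$ norm, so our upper bounds also cover least-squares noise.

Throughout, $\varepsilon>0$ is sufficiently small, and
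$$L=\log\frac1\varepsilon,\qquad k=n+1,\qquad \gamma=\frac2\pi\arcsin\frac1A,\qquad \omega_n(\varepsilon)=\varepsilon^\gamma L^{\lfloor n/2\rfloor+1/2}.$$

For $e\in S^1$ and $|y|<1$, the chord $\ell=\ell(e,y)$ of $\Omega$ is parametrized by
$$x(t)=ye^\perp+\lambda te,\qquad \lambda=\sqrt{1-y^2},\qquad |t|<1 .$$
We write $h_\ell(t)=h(x(t))$, $\sigma(t)=1-t^2$ and $\rho(x)=1-|x|^2$. Then $\rho=\lambda^2\sigma$ on $\ell$, and $dx=\lambda\,dt\,dy$.

The class $\mathcal P(n,J)$ consists of the images $h$ such that, for every $e$ and almost every $y$, $h_\ell$ is piecewise polynomial of degree at most $n$ with at most $J$ breakpoints. Jumps are allowed, and no regularity is required outside the ROI. Unless stated otherwise, the constants $C,c>0$ and the threshold for $\varepsilon$ depend only on $A,n,J$ and the constant $K$ in (14).

In Lemmas 1, 3 and 5, $u$ is a difference of two images with
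$$\|\mathcal Du\|_*\le3\varepsilon. \tag{1}$$

**Lemma 1.** In $\Omega$ we have $u=v+w$, where $v,w$ are real, $\|w\|_{L^2(\Omega)}\le C\varepsilon$, and $v$ extends holomorphically to $\{z\in\mathbb C^2:|\operatorname{Re}z|<1\}$ with
$$|v(z)|\le C\rho(\operatorname{Re}z)^{-3/4}. \tag{2}$$

**Proof.** Let $H$ be the Hilbert transform in $s$, and put $\mathcal BG(x)=\frac1{4\pi}\int_{S^1}HG(x\cdot\theta,\theta)\,d\theta$. By duality, $\mathcal B:\mathcal H\to L^2(\Omega)$ is bounded. The inversion formula [1] reads $u=\mathcal B\partial_sRu$. Choose a real extension $G$ of $\mathcal Du$ with $\|G\|_{\mathcal H}\le4\varepsilon$, and set
$$w=\mathcal BG,\qquad G_0=\partial_sRu-G,\qquad v=\mathcal BG_0 .$$
Then $\|G_0\|_{\mathcal H}\le C$, and $G_0$ is supported in $|s|\ge1$.

Let $\zeta\in\mathbb C$ with $b=1-|\operatorname{Re}\zeta|>0$. Multiply $s\mapsto(\zeta-s)^{-1}$ by a cutoff that vanishes for $|s-\operatorname{Re}\zeta|<b/2$ and equals one for $|s-\operatorname{Re}\zeta|>3b/4$. The product has $L^2$ norm $O(b^{-1/2})$ and $H^1$ norm $O(b^{-3/2})$, hence $H^{1/2}$ norm $O(b^{-1})$. So $HG_0(\zeta,\theta)$ is holomorphic for $|\operatorname{Re}\zeta|<1$ and is bounded by $Cb^{-1}\|G_0(\cdot,\theta)\|_{H^{-1/2}}$. Now use the Cauchy–Schwarz inequality and $\int_{S^1}(1-|x\cdot\theta|)^{-2}d\theta\le C\rho(x)^{-3/2}$. ∎

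The next lemma says that, to the accuracy we need, $v$ behaves like a function of bandwidth $L$.

**Lemma 2.** Let $f$ be holomorphic in $|t|<1$ with $|f(t)|\le B(1-|t|)^{-3/4}$. Put $V(\tau)=(\sigma^{k+1}f^{(k)})(\tanh\tau)$. Then $V$ decays exponentially, and
$$\|V'\|_{L^q(\mathbb R)}\le CL\big(\|V\|_{L^q(\mathbb R)}+B\varepsilon^3\big),\qquad q=1,\infty .$$

**Proof.** For $t=\tanh\tau$ and $|\operatorname{Im}\tau|\le\pi/8$, the quantities $1-|t|$, $|\sigma(t)|$ and $e^{-2|\operatorname{Re}\tau|}$ are comparable. Cauchy's estimates give $|V(\tau)|\le CBe^{-|\operatorname{Re}\tau|/2}$ in this strip. Put $X=\|V\|_q+B\varepsilon^3$, so that $B\le e^{3L}X$. By the three lines theorem,
$$\|V(\cdot+i\xi)\|_q\le X(Ce^{3L})^{8|\xi|/\pi}\le CX\qquad(|\xi|\le1/L).$$
Cauchy's formula on circles of radius $1/L$ gives the result. ∎

For small $d>0$, define a $k$-th difference whose step shrinks toward the ends of the chord:
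$$\Delta f(t)=\sum_{j=0}^k(-1)^{k-j}\binom kj f(t_j),\qquad t_j=t+jd\,\sigma(t).$$
For $E\subset(-1,1)$, let $|E|_\sigma=\int_Edt/\sigma$ and $E^c=(-1,1)\setminus E$.

**Lemma 3.** There is $c_0>0$ such that, for each $e$ and almost every $y$, the conditions $d\le c_0/L$ and $|E|_\sigma\le c_0/L$ imply
$$\frac{d^k}2\int_{-1}^1\sigma^k|v_\ell^{(k)}|\,dt\le\int_{E^c}|\Delta u_\ell|\,dt-\int_E|\Delta u_\ell|\,dt+r_\ell. \tag{3}$$
Here $r_\ell\ge0$ does not depend on $E$, and $\int\lambda r_\ell\,dy\le C\varepsilon$.

**Proof.** By (2), Lemma 2 applies to $f=v_\ell$ with $B=C\lambda^{-3/2}$. Put $M=\int\sigma^k|f^{(k)}|\,dt=\|V\|_1$ and $X=M+B\varepsilon^3$. Since $\sigma^{k+2}f^{(k+1)}=V'+2(k+1)tV$ and $\|V\|_\infty\le\|V'\|_1$, we obtain
$$\int\sigma^{k+1}|f^{(k+1)}|\,dt\le CLX,\qquad \int_E\sigma^k|f^{(k)}|\,dt\le CL|E|_\sigma X .$$
For real $0\le j\le k$, the map $t\mapsto t_j$ is a diffeomorphism of $(-1,1)$ with derivative in $[1/2,3/2]$, and $\sigma(t_j)$ is comparable to $\sigma(t)$. Hence $\Delta$ is uniformly bounded on $L^1$. Taylor's formula with integral remainder also gives
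$$\|\Delta f-d^k\sigma^kf^{(k)}\|_1\le Cd^{k+1}LX .$$
For small $c_0$ it follows that
$$\int_{E^c}|\Delta f|-\int_E|\Delta f|\ge d^k(M-Cc_0X)\ge\tfrac12d^kM-B\varepsilon^3 .$$
Substituting $f=u_\ell-w_\ell$ gives (3) with $r_\ell=C\|w_\ell\|_1+C\lambda^{-3/2}\varepsilon^3$. Finally, $\int\lambda r_\ell\,dy\le C\|w\|_{L^1(\Omega)}+C\varepsilon^3\le C\varepsilon$. ∎

Since $\sigma^kv_\ell^{(k)}=(\rho/\lambda)^k\partial_e^kv$ and $\lambda\le1$, we can pass from chords to the disk by
$$\int_\Omega\rho^k|\partial_e^kv|\,dx\le\iint\lambda\,\sigma^k|v_\ell^{(k)}|\,dt\,dy. \tag{4}$$

Lemma 3 will show that $v$ is close to a polynomial. To bound that polynomial we need special test functions. On $\mathbb C\setminus[-A,A]$ let $Q(z)=\sqrt{z^2-A^2}$, with $Q\sim z$ at infinity, and define
$$\Phi(z)=\frac2\pi\arctan\frac{Q(z)}{bz},\qquad b=\sqrt{A^2-1}.$$
Since $\operatorname{Re}(Q/z)>0$, the function $\Phi$ is holomorphic and $0<\operatorname{Re}\Phi<1$. It is even, and real for real $|z|>A$. Values on $[-A,A]$ are always limits from above. Direct calculation gives
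$$\operatorname{Re}\Phi(s)=\begin{cases}1,&|s|<1,\\0,&1<|s|<A,\end{cases}\qquad \Phi'=\frac{2b}{\pi(z^2-1)Q},\qquad \Phi=\gamma-\frac b{\pi z^2}+O(z^{-4}). \tag{5}$$
Thus $\gamma$ is the harmonic measure of $[-1,1]$ in the complement of $[-A,A]$, seen from infinity.

Let $\Pi=z(z^2-1)Q$. Let $\mathcal A_m$ consist of the products of $\Pi^m$ with real polynomials in $z$ and $Q$. Both $Q\partial_z$ and division by $Q$ map $\mathcal A_m$ into $\mathcal A_{m-1}$. Hence, for $\beta\in\mathcal A_m$ and $m\ge2$, we have $\beta'\in\mathcal A_{m-2}$, while $\Phi'\beta$, $\beta/\Phi'$ and $(\beta/\Phi')'$ lie in $\mathcal A_{m-1}$. We will use the identity
$$e^{\pm L\Phi}\beta=\pm L^{-1}\Big[\big(e^{\pm L\Phi}\beta/\Phi'\big)'-e^{\pm L\Phi}(\beta/\Phi')'\Big]. \tag{6}$$
Finally, let $T_l$ be the Chebyshev polynomial of degree $|l|$, and put
$$I_lF(r)=\operatorname{Re}\int_{-r}^rF(s)\frac{T_l(s/r)}{\sqrt{r^2-s^2}}\,ds .$$
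For $x=r(\cos\varphi,\sin\varphi)$ and $\theta=(\cos\alpha,\sin\alpha)$,
$$\int_0^{2\pi}\operatorname{Re}F(x\cdot\theta)\,e^{-il\alpha}d\alpha=2e^{-il\varphi}I_lF(r). \tag{7}$$

**Lemma 4.**

(a) Let $F$ be holomorphic off $[-A,A]$ and continuous up to the real axis from above. Suppose $F(\bar z)=\overline{F(z)}$, $F(-z)=(-1)^lF(z)$ and $F=O(|z|^{-|l|-2})$ at infinity. Then
$$I_lF(r)=2\int_r^A\operatorname{Im}F(s)\frac{T_l(s/r)}{\sqrt{s^2-r^2}}\,ds,\qquad0<r<A .$$

(b) For $\beta\in\mathcal A_k$ and $0<r<1$,
$$|I_l(e^{L(\Phi-1)}\beta)(r)|\le C_{\beta,l}\,L^{-1/2}(1-r^2+1/L)^k .$$

(c) Let $I$ be an interval with endpoint $r$. Suppose $|q|\le ML^{1/2}$ on $I$, and $|\int_{I'}q|\le ML^{-1/2}$ for every subinterval $I'$. Then, for $m\in C^1(\bar I)$,
$$\Big|\int_Iq(s)m(s)|s-r|^{-1/2}ds\Big|\le CM\big(\|m\|_\infty+\|m'\|_1\big).$$

**Proof.** (a) The integrand defining $I_lF$ continues to the upper half-plane with $\sqrt{r^2-z^2}=-i\sqrt{z^2-r^2}$, and it is $O(|z|^{-3})$. Its integral over $\mathbb R$ is therefore zero. Take real parts, use parity, and note that $\operatorname{Im}F=0$ for $|s|>A$.

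(b) The function $1-\operatorname{Re}\Phi$ is positive and harmonic in the upper half-plane. Its Poisson representation gives $1-\operatorname{Re}\Phi(z)\ge c\operatorname{Im}z$ for $|z|\le1$. Move the path to the semicircle $z=re^{i\alpha}$. There $|r^2-z^2|=2r^2\sin\alpha$ and $|\beta|\le Cr(1-r^2+r\sin\alpha)^k$. Half of the exponential decay absorbs the powers of $Lr\sin\alpha$. The integral is thus at most
$$Cr(1-r^2+1/L)^k\int_0^\pi e^{-cLr\sin\alpha/2}\frac{d\alpha}{\sqrt{\sin\alpha}}\le Cr(1-r^2+1/L)^k(Lr)^{-1/2}.$$

(c) Use the pointwise bound where $|s-r|<1/L$, and integrate by parts on the rest. ∎

**Lemma 5.** Suppose that $\int_\Omega\rho^k|\nabla^kv|\le C_1\varepsilon L^k$. Then there is a polynomial $p$ of degree at most $n$ such that
$$\|u-p\|_{L^1(\Omega)}\le C\varepsilon L^k,\qquad \sup_\Omega|p|\le C\omega_n(\varepsilon),$$
where $C$ also depends on $C_1$. In particular, since $\gamma<1$, we have $\|u\|_{L^1(\Omega)}\le C\omega_n(\varepsilon)$.

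**Proof.** Choose $p$ by the Poincaré inequality in $W^{k,1}(\Omega_{3/4})$, and put $W=v-p$. Along radii, apply
$$\int_{1/2}^1(1-r)^i|\phi|\,dr\le|\phi(1/2)|+\int_{1/2}^1(1-r)^{i+1}|\phi'|\,dr$$
to the derivatives of $W$ of order $i=k-1,\dots,0$. The traces on $|x|=1/2$ are controlled by the $W^{k,1}(\Omega_{3/4})$ norm, so
$$\sum_{i=0}^k\int_\Omega\rho^i|\nabla^iW|\le C\varepsilon L^k. \tag{8}$$
This proves the first bound. It also shows that the coefficients of $p$ are $O(1)$.

Write $p=\sum p_{l,m}r^me^{il\varphi}$, with $|l|\le m\le n$ and $m\equiv l\pmod2$. Fix one such pair $(l,j)$, let $N=2k+1$, and define
$$\Psi=e^{L(\Phi-1)}\Pi^N(z-Q)^{4N+j+1},\qquad f(x)=\int_0^{2\pi}\operatorname{Re}\Psi'(x\cdot\theta)\,e^{-il\alpha}d\alpha .$$
Since $z-Q$ is odd and asymptotic to $A^2/(2z)$, the function $\Psi$ has parity $(-1)^{j+1}$ and is $O(z^{-j-1})$. It is $C^1$ up to the real axis and vanishes at $\pm1$ and $\pm A$. So Lemma 4(a) applies to $\Psi'$. By (5),
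$$|\Psi|+L^{-1}|\Psi'|\le\begin{cases}C,&|s|\le1,\\C\varepsilon,&1\le|s|\le A.\end{cases} \tag{9}$$

*Step 1: the data.* Split $\operatorname{Re}\Psi$ on $[-A,A]$ into its parts on $|s|\le1$ and on $1\le|s|\le A$, each extended by zero. By (9) and interpolation, their $H^{1/2}$ norms are $O(L^{1/2})$ and $O(\varepsilon L^{1/2})$. The first part lies in $H^1_0(-1,1)$, so its pairing with $\partial_sRu$ depends only on $\mathcal Du$. Integrating by parts in $s$, and using (1) and $\|\partial_sRu\|_{\mathcal H}\le C$, we get
$$\Big|\int_{\Omega_A}uf\Big|\le C\varepsilon L^{1/2}. \tag{10}$$

*Step 2: the exterior.* Equations (7) and (9), with Lemma 4(a) and (c), give
$$|f|\le C\varepsilon L^{1/2}\quad\text{on }\Omega_A\setminus\Omega. \tag{11}$$

*Step 3: the ROI.* Lemma 4(b) gives $|f|\le CL^{1/2}(\rho+1/L)^k$ in $\Omega$. Applying (6) to $\Psi$ a total of $k-1$ times and differentiating, we find
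$$\Psi'=L^{1-k}\sum_{i=1}^k\partial_z^i\big(e^{L(\Phi-1)}\beta_i\big),$$
with $\beta_i\in\mathcal A_k$ independent of $L$. Under the integral defining $f$, each $\partial_z$ becomes $\theta\cdot\nabla_x$. Hence (7) and Lemma 4(b) give a representation by multi-indices $\kappa$:
$$f=\sum_{|\kappa|\le k}\partial^\kappa f_\kappa,\qquad |f_\kappa|\le CL^{1/2-k}(\rho+1/L)^k\quad\text{in }\Omega .$$
Take a smooth cutoff $\chi$ that vanishes for $\rho<1/L$, equals one for $\rho>2/L$, and satisfies $|\nabla^i\chi|\le C\rho^{-i}$. Write $u-p=\chi W+(1-\chi)W+w$. Against $\chi W$, integrate by parts and use (8). On the support of $1-\chi$, use $|f|\le CL^{1/2-k}$ and (8). Against $w$, use $|f|\le CL^{1/2}$. Together these give
$$\Big|\int_\Omega(u-p)f\Big|\le C\varepsilon L^{1/2}. \tag{12}$$
Since $u-p$ is bounded on $\Omega_A$, (10)–(12) imply $|\int_{\Omega_A}pf|\le C\varepsilon L^{1/2}$.

*Step 4: the coefficients.* Let $\Psi_m$ be the coefficient of $z^{-m-1}$ in the Laurent series of $\Psi$ at infinity. Cauchy's formula gives $\int_{-A}^As^m\operatorname{Im}\Psi\,ds=-\pi\Psi_m$. By Lemma 4(a), Fubini's theorem and one integration by parts,
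$$\int_{\Omega_A}pf=4\pi^2\sum_m(m+1)c_{l,m}\Psi_m\,p_{l,m},\qquad c_{l,m}=\int_0^1\frac{T_l(1/t)\,t^{m+1}}{\sqrt{1-t^2}}\,dt\in(0,\infty).$$
By (5), $\Psi_m=0$ for $m<j$, $\Psi_j$ is a positive constant times $\varepsilon^{1-\gamma}$, and $|\Psi_m|\le C\varepsilon^{1-\gamma}L^{(m-j)/2}$ for $j<m\le n$. Therefore
$$|p_{l,j}|\le C\varepsilon^\gamma L^{1/2}+C\sum_{m>j}L^{(m-j)/2}|p_{l,m}| .$$
Downward induction on $j$ yields $|p_{l,j}|\le C\varepsilon^\gamma L^{\lfloor(n-j)/2\rfloor+1/2}$. ∎

Lemmas 3 and 5 give stability in the piecewise polynomial class.

**Theorem 1.** If $\delta,h\in\mathcal P(n,J)$ and $\|\mathcal Dh-\mathcal D\delta\|_*\le3\varepsilon$, then
$$\|h-\delta\|_{L^1(\Omega)}\le C\omega_n(\varepsilon). \tag{13}$$
The two images may have different edges.

**Proof.** Let $u=h-\delta$. On each chord, let $E$ be the set of $t$ for which $[t,t_k]$ contains a breakpoint of $u_\ell$. Each interval $[t,t_k]$ has $\sigma$-length $O(d)$, so $|E|_\sigma\le CJd$. Take $d=c/L$ with $c$ small enough for Lemma 3. Since $\Delta u_\ell=0$ on $E^c$, (3) and (4) give $\int_\Omega\rho^k|\partial_e^kv|\le C\varepsilon L^k$. The operators $\partial_e^k$ for $k+1$ pairwise nonparallel directions span all derivatives of order $k$. Lemma 5 completes the proof. ∎

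Letting $\varepsilon\to0$ recovers uniqueness in the ROI. Theorem 1 does not yet cover TV minimization, because a minimizer computed from noisy data need not be piecewise constant. We turn to this case.

For an open set $U$, define
$$\mathrm{TV}(h;U)=\int_{S^1}|\partial_eh|(U)\,d\mu(e).$$
Taking $\mu$ to be one quarter of arc length gives the isotropic TV. Taking unit masses at the two coordinate directions gives the anisotropic TV. We use the slicing formula $|\partial_eh|(U)=\int\operatorname{Var}(h;\ell\cap U)\,dy$, where Var is the essential variation [16, Section 3.11].

For $\delta\in\mathcal P(0,J)$, let $g(\ell)$ be the Euclidean length of the shortest of the pieces into which the jumps of $\delta$ divide $\ell$. Put $g(\ell)=2$ if there is no jump. We assume that
$$|\{y:g(\ell(e,y))<t\}|\le Kt\qquad\text{for all }e\in S^1,\ t>0. \tag{14}$$

This holds if the edges are finitely many compact embedded $C^2$ arcs that meet each other and $\partial\Omega$ only at endpoints and at nonzero angles. Indeed, for small $t$, a piece shorter than $t$ either lies within $O(t)$ of an endpoint of an arc, or has both ends on one arc. In the second case, the arc makes an angle $O(t)$ with $e$ at those ends. Both sets of points project to a set of offsets $y$ of measure $O(t)$.

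**Theorem 2.** Let $\delta\in\mathcal P(0,J)$ satisfy (14), and let $\Omega'=\Omega_{1-\varepsilon^2/4}$. Let $h$ be any image with
$$\|\mathcal Dh-\mathcal D\delta\|_*\le3\varepsilon,\qquad \mathrm{TV}(h;\Omega')\le\mathrm{TV}(\delta;\Omega)+\varepsilon .$$
Then
$$\|h-\delta\|_{L^1(\Omega)}\le C\varepsilon^\gamma\sqrt L,\qquad \inf_{p\in\mathbb R}\|h-\delta-p\|_{L^1(\Omega)}\le C\varepsilon L. \tag{15}$$
In particular, if the measurement $D^\varepsilon$ satisfies $\|D^\varepsilon-\mathcal D\delta\|_*\le\varepsilon$, then (15) holds for every minimizer of $\mathrm{TV}(h;\Omega)$ among images with $\|\mathcal Dh-D^\varepsilon\|_*\le\varepsilon$.

**Proof.** Let $u=h-\delta=v+w$. Put $d=c_1/L$, where $c_1$ is a small constant. We first treat chords with $g=g(\ell)\ge\varepsilon$. We may assume that $h$ has finite variation on $\ell\cap\Omega'$.

*Step 1: one jump.* Let $x_i\in\ell$ be a jump point of $\delta$, with absolute jump $a_i$. Parametrize a segment about it by $x_i+gte/4$, $|t|<1$. These segments are disjoint. On each of them $\rho\ge(3g/4)^2>\varepsilon^2/2$, so they lie in $\Omega'$. Denote the restrictions of $v,w,h$ in this parameter by $f,\tilde w,\tilde h$. Let $O_i$ be the variation of $\tilde h$ on $d<|t|<1$. We claim that
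$$S:=\sup_{-1<t<1}\sigma^2|f'|\le CL\big(O_i+L^{1/2}\|\tilde w\|_2\big)+C\varepsilon, \tag{16}$$
with $C$ independent of $c_1$.

By (2), Lemma 2 applies to $f$ with $k=1$ and $B=C\varepsilon^{-3/2}$. If $S\le B\varepsilon^3$, the claim holds. Otherwise $|V'|\le CLS$. Then $V$ has constant sign and $|V|\ge S/2$ on a $\tau$-interval of length $c_2/L$. If $c_1$ is small, a subinterval of length $c_2/(4L)$ avoids $\{|\tanh\tau|\le d\}$. Choose a bump $0\le\chi\le1$ supported there, with $\int\chi\,d\tau\ge c/L$ and $|\partial_\tau\chi|\le CL$. On its support, $f$ differs from $\tilde h-\tilde w$ by a constant. Therefore
$$\frac{cS}L\le\Big|\int\chi\sigma f'\,dt\Big|\le O_i+\Big|\int\tilde w\,\partial_t(\chi\sigma)\,dt\Big|\le O_i+CL^{1/2}\|\tilde w\|_2 .$$
This proves (16).

Comparing the averages of $\tilde h$ on $(-d,0)$ and $(0,d)$ gives
$$\operatorname{Var}(\tilde h;[-d,d])\ge a_i-CdS-2d^{-1/2}\|\tilde w\|_2 .$$
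Insert (16) and $\|\tilde w\|_2\le2g^{-1/2}\|w\|_{L^2(\ell)}$, where the last norm is taken in arc length. For small $c_1$,
$$\operatorname{Var}(\tilde h;[-d,d])\ge a_i-\tfrac12O_i-C(L/g)^{1/2}\|w\|_{L^2(\ell)}-C\varepsilon .$$

*Step 2: one chord.* Let $Z\subset\ell$ be the union of the segments $|x-x_i|\le dg/4$. Let $O_\ell\ge\sum_iO_i$ be the variation of $h$ on $(\ell\cap\Omega')\setminus Z$, and put
$$\Gamma_\ell=\operatorname{Var}(h;\ell\cap\Omega')-\operatorname{Var}(\delta;\ell).$$
Summing over the jumps gives
$$\tfrac12O_\ell\le\Gamma_\ell+C(L/g)^{1/2}\|w\|_{L^2(\ell)}+C\varepsilon. \tag{17}$$

Return to the parameter $t$ of the whole chord. Let $E$ consist of those $t$ for which $x([t,t_1])$ meets $Z$. Each component of $Z$ has $\sigma$-length at most $d$. Hence $|E|_\sigma\le CJd$, and Lemma 3 applies if $c_1$ is small. We now fix $c_1$.

If $t\notin E$ and $x([t,t_1])\subset\Omega'$, then $|\Delta u_\ell(t)|\le\operatorname{Var}(h_\ell;[t,t_1])$ almost everywhere. By Fubini's theorem, these $t$ contribute at most $d\,O_\ell$ to $\int_{E^c}|\Delta u_\ell|$. For the other $t\in E^c$ we have $\rho(x(t))\le C\varepsilon^2$ and $|\Delta u_\ell|\le4$. Put $\tilde r_\ell=r_\ell+|\{t:\rho(x(t))\le C\varepsilon^2\}|$, so that $\int\lambda\tilde r_\ell\,dy\le C\varepsilon$. Then (3), (17) and $\lambda\le1$ give
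$$\lambda\int\sigma|v_\ell'|\,dt\le4\Gamma_\ell+C(L/g)^{1/2}\|w\|_{L^2(\ell)}+C\varepsilon+CL\lambda\tilde r_\ell. \tag{18}$$

On chords with $g<\varepsilon$, use (3) with $E=\emptyset$, together with $\Gamma_\ell\ge-2J$. This bounds the left side of (18) by $4\Gamma_\ell+CL+CL\lambda r_\ell$.

*Step 3: all chords.* By (14), the offsets with $g<\varepsilon$ have measure at most $K\varepsilon$. A dyadic decomposition also gives $\int_{g\ge\varepsilon}g^{-1}dy\le CL$. Thus, by the Cauchy–Schwarz inequality,
$$\int_{g\ge\varepsilon}(L/g)^{1/2}\|w\|_{L^2(\ell)}\,dy\le CL\|w\|_{L^2(\Omega)}\le C\varepsilon L .$$
Integrate the chord estimates with respect to $dy\,d\mu(e)$ and use (4). The result is
$$\int_\Omega\rho|\nabla v|\le4\big[\mathrm{TV}(h;\Omega')-\mathrm{TV}(\delta;\Omega)\big]+C\varepsilon L\le C\varepsilon L .$$
Lemma 5 with $n=0$ gives (15). The last assertion follows because $\delta$ is feasible. Minimizers exist because the feasible set is weakly compact in $L^2$ and TV is weakly lower semicontinuous. ∎

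The next corollary concerns the pixel functional minimized in [5]. For an image that is constant on the squares $P$ of a coordinate mesh of size $d_0$, put $\mathrm{TV}_{\rm pix}(h)=d_0\sum|h_P-h_{P'}|$. The sum is over pairs of closed squares in $\Omega$ that share a side.

**Corollary 1.** Let $\delta$ and $D^\varepsilon$ be as in Theorem 2, and suppose also that $\delta\in BV(\mathbb R^2)$. There is $c>0$, depending only on $A$ and $\mathrm{TV}(\delta;\mathbb R^2)$, with the following property. If $d_0\le c\varepsilon^2$, then (15) holds for every minimizer of $\mathrm{TV}_{\rm pix}$ among pixel images with $\|\mathcal Dh-D^\varepsilon\|_*\le2\varepsilon$.

**Proof.** Let $\delta_0$ equal the mean of $\delta$ on each square contained in $\Omega_A$, and zero elsewhere. The Poincaré inequality and $|\delta|\le1$ give $\|\delta_0-\delta\|_2^2\le Cd_0(1+\mathrm{TV}(\delta;\mathbb R^2))$. So $\delta_0$ is feasible when $c$ is small.

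For squares adjacent in direction $e$, the corresponding term of $\mathrm{TV}_{\rm pix}(\delta_0)$ is at most the integral of a tent function on $P\cup P'$ against $|\partial_e\delta|$. These tents sum to at most one. Moreover, every square that meets $\Omega'$ lies in $\Omega$. Hence, for the anisotropic TV,
$$\mathrm{TV}(h;\Omega')\le\mathrm{TV}_{\rm pix}(h)\le\mathrm{TV}_{\rm pix}(\delta_0)\le\mathrm{TV}(\delta;\Omega).$$
Theorem 2 applies. ∎

For general $n$, fix pairwise nonparallel directions $e_0,\dots,e_k$ and define the high-order TV
$$\mathrm{TV}^k_d(h)=\sum_{i=0}^k\iint\lambda\,|\Delta h_{\ell(e_i,y)}(t)|\,dt\,dy .$$
This functional is convex, and it is finite for discontinuous images. Condition (14) is not needed for it.

**Corollary 2.** There is $c>0$ such that the following holds with $d=c/L$. If $\delta\in\mathcal P(n,J)$ and $\|D^\varepsilon-\mathcal D\delta\|_*\le\varepsilon$, then (13) holds for every minimizer of $\mathrm{TV}^k_d$ among images with $\|\mathcal Dh-D^\varepsilon\|_*\le\varepsilon$.

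**Proof.** Define $E$ as in Theorem 1, using the breakpoints of $\delta_\ell$ only. Since $\Delta\delta_\ell=0$ on $E^c$, the triangle inequality gives, for $u=h-\delta$,
$$\int_{E^c}|\Delta u_\ell|-\int_E|\Delta u_\ell|\le\|\Delta h_\ell\|_1-\|\Delta\delta_\ell\|_1 .$$
Insert this in (3), integrate against $\lambda\,dy$, and sum over the directions. By minimality and (4), $\int_\Omega\rho^k|\nabla^kv|\le C\varepsilon L^k$. Apply Lemma 5. ∎

## 3. A Worst-case Phantom

We now construct a radial phantom that attains the bounds of Section 2. It is a single polynomial in the ROI and oscillates outside it.

**Theorem 3.** For every $n\ge0$ and all sufficiently small $\varepsilon$, there is a radial image $u$ with $|u|\le1/2$ that equals a polynomial of degree at most $n$ in $\Omega$ and satisfies
$$\|\mathcal Du\|_*\le\varepsilon,\qquad \|\mathcal Du\|_{L^\infty}\le\varepsilon L^{3/2},\qquad \|u\|_{L^1(\Omega)}\ge c\,\omega_n(\varepsilon).$$

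**Proof.** Let $\nu=\lfloor n/2\rfloor$ and $N=2k+1$, and define
$$\Theta=L^{1/2}e^{-L\Phi}\,\Pi^N(z-Q)^{4N-2\nu}.$$
This function is even and grows like $z^{2\nu}$. Let $P$ be the polynomial part of its Laurent series at infinity. Then $P$ is real and even, and $\Theta-P=O(z^{-2})$. By (5), all coefficients of $P$ are $O(\omega_n(\varepsilon))$. Moreover, $P(0)$ equals $\varepsilon^\gamma L^{1/2}$ times a polynomial in $L$ of degree $\nu$, with leading coefficient $(A^2/2)^{4N-2\nu}(b/\pi)^\nu/\nu!$. Hence
$$|P(0)|\ge c\,\omega_n(\varepsilon). \tag{19}$$
By (5) and (6), $\Theta$ satisfies the hypotheses of Lemma 4(c) with $M=C\varepsilon$ on $[-1,1]$, and with $M=C$ on $[1,A]$.

Put $q=\operatorname{Im}\Theta$, an odd function supported in $[-A,A]$. Define a radial function, zero outside $\Omega_A$, by
$$U(r)=2\int_r^A\frac{q(s)}{\sqrt{s^2-r^2}}\,ds .$$
Fubini's theorem gives $RU(s)=2\pi\int_{|s|}^Aq$, so $\partial_sRU=-2\pi q$. By Lemma 4(c), $|U|\le C$ for $1\le r\le A$.

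The primitive $\int_{-1}^sq$ vanishes at $s=\pm1$. Extended by zero outside $[-1,1]$, it has $L^2$ norm $O(\varepsilon L^{-1/2})$ and $H^1$ norm $O(\varepsilon L^{1/2})$. Its $H^{1/2}$ norm is therefore $O(\varepsilon)$, and so $\|\mathcal DU\|_*\le C\varepsilon$. Also $\|\mathcal DU\|_\infty\le C\varepsilon L^{1/2}$.

By Lemma 4(a), applied to $\Theta-P$, we have in $\Omega$
$$U=p+w_0,\qquad p=-I_0P,\qquad w_0(r)=I_0\Theta(r)=\int_0^\pi\operatorname{Re}\Theta(r\cos\alpha)\,d\alpha .$$
Here $p$ is a polynomial of degree at most $\nu$ in $r^2$, and $p(0)=-\pi P(0)$. Lemma 4(c) gives $|w_0(r)|\le C\varepsilon r^{-1/2}$, and differentiation gives $|w_0'|\le C\varepsilon L^{3/2}$.

Extend $w_0$ continuously, linearly in $r$ on $[1,A]$ and by zero for $r\ge A$. The extension has $L^2(\mathbb R^2)$ norm $O(\varepsilon)$ and Lipschitz constant $O(\varepsilon L^{3/2})$. Hence $\|\mathcal Dw_0\|_*\le C\varepsilon$ and $\|\mathcal Dw_0\|_\infty\le C\varepsilon L^{3/2}$.

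Take $u=c(U-w_0)$ with $c$ small. All the required upper bounds hold, and $u=cp$ in $\Omega$. The lower bound follows from (19) and the equivalence of norms on polynomials of degree at most $n$. ∎

Let $\delta\in\mathcal P(n,J)$ be any image with $|\delta|\le1/2$. Then $\delta+u$ lies in the same class and has the same edges and jumps in the ROI. The measurement $\mathcal D\delta$ is compatible with both images at noise level $\varepsilon$. Every reconstruction method therefore has error at least $c\,\omega_n(\varepsilon)/2$ on one of them, even if it is given the edges and jumps. So (13) and the first bound in (15) are optimal up to constant factors. The $L^\infty$ bound in Theorem 3 shows that the exponent $\gamma$ also remains optimal when the noise is measured in the $L^2$ or maximum norm.

## 4. Discussions and Conclusion

We have determined the worst-case error of differential phase-contrast interior tomography with a piecewise polynomial prior, and shown that convex TV minimization attains it. The exponent depends only on the ratio of the two radii. It equals $1/3$ when the ROI has half the radius of the object, and it is close to $2a/(\pi A)$ for a small ROI. The degree affects the rate only through the logarithm.

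The proof also identifies the form of the error. By Lemma 5, it is one polynomial over the whole ROI plus a remainder of size $\varepsilon L^{n+1}$. For a piecewise constant image, TV minimization thus recovers everything except a common shift of the values at an almost linear rate.

The results assume concentric disks, a full range of views and deterministic noise. The theorem for the ordinary TV also uses (14), which can fail at cusps, whereas Corollary 2 has no such restriction. We have not determined the optimal rates for an off-center ROI, for random noise, or for second-derivative data.
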